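# Extracting independent replicates from unreplicated matrix-variate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samples in a genomic study can be correlated, while the methods used to analyze them assume independence. We ask whether one $n\times m$ Gaussian data matrix can be converted into data from independent samples, up to a common scale factor and a vanishing error in total variation. The mean, the gene covariance and a sparse graph among the samples are all unknown. Such a conversion would repair many downstream methods at once. We find the sharp threshold when genes greatly outnumber samples. If the sample graph has average degree $d$, the oracle generalized least squares estimate for $p\ge n^2\log n$ genes can be reproduced, together with $\nu$ independent replicates of its noise, if and only if $\nu pd\log n=o(nm)$. Consequently: (i) for all genes jointly, the matrix yields $o(n/(d\log n))$ independent replicates and no more; (ii) for a prespecified set of $o(m/(d\log n))$ genes, it yields any fixed fraction of $n$; and (iii) no efficiency is lost in estimating the mean. The conversion takes polynomial time. Neither the mean effects nor the gene graph need be sparse.

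*Keywords:* sphering, generalized least squares, Le Cam deficiency, effective sample size, graphical modeling

## 1 Introduction

An expression study records $m$ genes on $n$ samples. Efron (2009) found evidence that such samples are not independent, and stressed that permutation tests, the bootstrap and cross-validation all presume that they are. The genes are correlated too. The study therefore provides a single matrix with dependence along both axes, and each kind of dependence can imitate the other.

Allen and Tibshirani (2012) proposed to estimate the dependence, remove it by "sphering", and pass the result to standard methods. Hornstein, Fan, Shedden and Zhou (2019) observed that this plug-in step had no supporting theory. They instead estimated a sparse inverse covariance among samples jointly with the mean, and used it in generalized least squares (GLS). They proved rates of convergence and gave empirical evidence that the resulting tests are calibrated.

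Behind both proposals is one question: can the matrix be turned into data that are indistinguishable from independent samples? If so, guarantees proved under independence carry over without a separate analysis of each method. A rate of convergence does not settle this. With $m$ genes, the covariance among samples is estimated with errors of order $m^{-1/2}$, and errors of that size are exactly what $m$ genes can detect.

### 1.1 Our approach and contributions

An oracle who knows the covariance among samples can compute the GLS estimate and almost $n$ independent replicates of its noise. We show that the possibility of imitating this output on $p$ genes with $\nu$ replicates is governed by

$$\Lambda=\frac{\nu\,p\,d\log n}{n\,m},\tag{1}$$

where $d$ is the average degree of the sample graph. The smallest attainable error in total variation tends to zero if and only if $\Lambda\to0$, and tends to one if $\Lambda\to\infty$. For genome-wide analysis, $n/(d\log n)$ is thus the effective number of residual degrees of freedom.

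The construction has two main ideas. First, we add $\nu$ random *placebo covariates* to the design and estimate the covariance only from the residuals of the enlarged model. The GLS coefficients of the placebos serve as replicates. Second, we rotate the replicates at random and discard the rotation. This does not shrink the error in the estimated covariance, but it hides its direction. The tolerable squared error grows by a factor of $\nu$.

The lower bound applies to every randomized procedure, even when the mean is known. It arises only because both covariances are unknown. With the sample covariance known one could whiten exactly, and with the gene covariance known one could simulate replicates.

### 1.2 Related work

The closest work is that of Allen and Tibshirani (2012) and Hornstein et al. (2019). The latter builds on Zhou (2014), allows subgaussian noise, and assumes that both inverse covariances are sparse. Chen and Liu (2018) test independence of the samples, and Wang et al. (2017) adjust for a few latent factors. We know of no earlier result on how many independent samples can be recovered in total variation.

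Our criterion is a version of the deficiency of Le Cam (1964). Axelrod et al. (2022) use it to ask how far an independent sample can be enlarged. Dharamshi et al. (2024) show that one Gaussian vector with arbitrary unknown covariance cannot be split exactly into independent parts. Random rotations appear in the tests of Langsrud (2005) and the reductions of Brennan and Bresler (2019). The factor of $\nu$ above corresponds to the detection boundary for covariance testing (Cai and Ma, 2013).

Estimating covariance from error contrasts goes back to Patterson and Thompson (1971). Chen (2026) studies what such contrasts identify, and Zhang, Wang and Lin (2023) estimate a sparse inverse covariance from centered data, up to an identification error. Our estimator adapts iterative hard thresholding (Blumensath and Davies, 2009; Baraniuk et al., 2010). Adding noise to a pilot estimate so that the data can be reused is an idea from Dwork et al. (2015).

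### 1.3 Notation and organization

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms. The number of nonzero entries of $M$ is $|M|_0$, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. The columns of $M$ indexed by $J$ form $M_J$. The symbol $O_F(x)$ denotes a matrix of Frobenius norm $O(x)$. Total variation distance between laws is $d_{TV}$, the normal distribution function is $\Phi$, and $W_p(q,\Gamma)$ is the Wishart law with mean $q\Gamma$.

Constants $c,C$ depend only on the constant $\kappa$ of Section 3. Limits are as $n\to\infty$, uniformly over everything the assumptions permit. "With high probability" means with probability $1-o(1)$.

Section 2 gives the model and algorithms, Section 3 the results, and Section 4 their limitations. The proofs are in the Supplement.

## 2 Models and methods

**The model.** We observe

$$X=D\beta+B^{1/2}ZA^{1/2}\in\mathbb R^{n\times m},\tag{2}$$

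where $Z$ has independent standard normal entries. The design $D\in\mathbb R^{n\times k}$ is known, and $P_D$ projects onto its column space. The matrix $\beta$, the gene covariance $A$ and the sample covariance $B=\Theta^{-1}$ are unknown. The target is the row vector $\gamma=\delta^T\beta$ for a given $\delta\ne0$. In a two-group comparison, $D$ holds the group indicators and $\delta=(1,-1)^T$.

Let $\Omega=(D^T\Theta D)^{-1}$, $w=\Theta D\Omega\delta$ and $\omega=\delta^T\Omega\delta$, and put $\Sigma=\omega A$. An oracle who knows $B$ can produce

$$\gamma^*=w^TX\sim\mathcal N(\gamma,\Sigma),\qquad N^*\in\mathbb R^{\nu\times m}\text{ with independent }\mathcal N(0,\Sigma)\text{ rows},\tag{3}$$

with $N^*$ independent of $\gamma^*$, for any $\nu\le n-k$. This is also the law of the contrast estimate and the scaled residual contrasts in a linear model with independent samples and $\nu$ residual degrees of freedom.

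**Definition 2.1.** A *sphering procedure* is a randomized map $X\mapsto(\hat\gamma,N)$ with $N\in\mathbb R^{\nu\times m}$. Its error on a set $J$ of genes is

$$\operatorname{err}_J=d_{TV}\Big(\big(\hat\gamma_J,\ N_J/\|N_J\|_F\big),\ \big(\gamma^*_J,\ N^*_J/\|N^*_J\|_F\big)\Big).$$

The normalization forgives one scalar factor common to all entries of $N$. For our procedure that factor is very close to one.

### 2.1 Covariance estimation from held-out contrasts

Put $b=d\log n$, $\zeta=n^{-1/3}$ and $\lambda=C_0\sqrt{\log n/m}$, with $C_0$ a large constant. Let $\operatorname{st}$ be entrywise soft thresholding at $\zeta/3$. Let $\mathcal S$ be the set of symmetric $E$ with $\|E\|_{\max}\le\zeta$ and at most $b$ nonzero off-diagonal entries in each row.

**Algorithm 1: Held-out covariance estimation**

Input: $X$, $D$, $\nu$. Output: $\hat\Theta$, $L$, $F$.

1. **Form a noisy pilot.** Let $\hat K$ be the pseudoinverse of $(I-P_D)XX^T(I-P_D)/m$. Draw a symmetric $\Xi$ with independent standard normal entries on and above the diagonal. Set
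$$\Theta_0=\operatorname{st}\big(\operatorname{st}(\hat K)+n^{-3/8}\Xi\big),\qquad L=\Theta_0^{1/2}.$$

2. **Split the contrasts.** Let $P$ project onto the orthogonal complement of the columns of $LD$, and let $n_0=n-k$. Draw a uniformly random orthonormal frame $F\in\mathbb R^{n\times\nu}$ in the range of $P$. Set
$$\Pi=P-FF^T,\qquad r=1-\nu/n_0,\qquad S=\Pi LXX^TL\Pi/m.$$

3. **Refine the pilot using only $S$.** Define $M(E)=L^{-1}EL^{-1}$ and $\mathcal T(Y)=r^{-2}\{Y-(1-r)\operatorname{tr}(Y)P/n_0\}$. Starting at $E_0=0$, iterate
$$Y_t=E_t+L\,\mathcal T\big(\Pi(I+M(E_t))^{-1}\Pi-S\big)L,$$
$$E_{t+1}\in\arg\min_{E\in\mathcal S}\ \|E-Y_t\|_F^2+\lambda^2|E|_0.$$
Return $\hat\Theta=\Theta_0+E_{\lceil\log_2m\rceil}$.

### 2.2 Placebo replicates

**Algorithm 2: GLS with placebo covariates**

Input: $X$, $D$, $\delta$, $\nu$. Output: $\hat\gamma$, $N$.

1. **Run Algorithm 1.**

2. **Estimate the mean.** Set $\hat\Omega=(D^T\hat\Theta D)^{-1}$, $\hat w=\hat\Theta D\hat\Omega\delta$, $\hat\omega=\delta^T\hat\Omega\delta$ and $\hat\gamma=\hat w^TX$.

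3. **Orthonormalize the placebo covariates $L^{-1}F$.** Set
$$V_0=(I-D\hat\Omega D^T\hat\Theta)L^{-1}F,\qquad V=V_0(V_0^T\hat\Theta V_0)^{-1/2}.$$

4. **Rotate their coefficients.** Draw a Haar orthogonal $U\in\mathbb R^{\nu\times\nu}$ and return $N=\hat\omega^{1/2}\,UV^T\hat\Theta X$.

**Remarks.** If $\nu<\nu_0:=\lceil n/(d\log^2n)\rceil$, we run the algorithms with $\nu_0$ and keep $\nu$ rows. If a required inverse or square root does not exist, the output is arbitrary.

In Step 3 of Algorithm 1, using an entry at which $Y_t$ equals $y$ lowers the objective by $y^2-(|y|-\zeta)_+^2-\lambda^2$. The minimization is therefore a maximum-weight subgraph problem with degree bounds, solvable in polynomial time (Schrijver, 2003, Chapter 33).

## 3 Theoretical results

Fix any constant $\kappa>1$. We make the following assumptions.

**(A1)** The graph of $\Theta$ has average degree at most $d$ and maximum degree at most $b=d\log n$, where $1\le d\le n^{1/10}$.

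**(A2)** The eigenvalues of $A$ and $B$ lie in $[1/\kappa,\kappa]$.

**(A3)** $D$ has full column rank, and the diagonal entries of $P_D$ are at most $\kappa/n$.

**(A4)** $n^2\log n\le p\le m$ and $1\le\nu\le(1-1/\kappa)n$.

For two groups, (A3) asks that each has at least $n/\kappa$ members. There is no condition on $\beta$, and none on the strength of the edges.

For a set $J$ of $p$ genes, let $\mathcal R(\nu,p)=\inf\sup\operatorname{err}_J$. The infimum is over all sphering procedures, and the supremum is over all $(\beta,A,B)$ satisfying (A1) and (A2).

**Theorem 1.** *Under (A1)–(A4), with $\Lambda$ as in (1),*

$$2\Phi(c\Lambda)-1-o(1)\ \le\ \mathcal R(\nu,p)\ \le\ C\Lambda+o(1).$$

*In particular, $\mathcal R(\nu,p)\to0$ if and only if $\Lambda\to0$.*

The upper bound follows from Theorem 3 and the lower bound from Theorem 5.

### 3.1 Rates of convergence for Algorithms 1 and 2

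In this subsection we rescale $A$ and $B$ so that $\operatorname{tr}A=m$. This changes neither the law of $X$ nor $\Sigma$.

**Theorem 2.** *Under (A1)–(A4), with high probability $\hat\Theta-\Theta$ has at most $3b$ nonzero entries in each row, and*

$$\|\hat\Theta-\Theta\|_F^2\le C\,nd\log n/m.$$

**Theorem 3.** *Under (A1)–(A4), there is a random variable $\tau$ with $|\tau-1|\le Cd\log^{3/2}n/\sqrt m$ such that, for every fixed set $J$ of $p$ genes, the output of Algorithm 2 satisfies*

$$d_{TV}\big((\hat\gamma_J,N_J/\tau),\ (\gamma^*_J,N^*_J)\big)\le C\Lambda+o(1).$$

**Remarks.** The rates of Hornstein et al. (2019) contain a centering bias of order $\|B\|_1/n$ per entry, which does not decrease with $m$. Theorem 2 has no such term, even when most contrasts are withheld. This matters here because Theorem 3 needs accuracy on the scale $m^{-1/2}$.

The usual perturbation bound for plug-in whitening requires $p\|\hat\Theta-\Theta\|_F^2\to0$, even for an independent $\hat\Theta$. Theorem 3 allows $n$ times as many genes. The algorithm does not depend on $J$, and a set smaller than (A4) permits can simply be enlarged.

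### 3.2 Consequences for inference

**Corollary 4.** *Assume (A1)–(A4), and let $\varepsilon_1=d\log^{3/2}n/\sqrt m$.*

*(I) Suppose $\nu d\log n=o(n)$. Let $\hat p_j$ be the two-sided $t_\nu$ p-value of $\sqrt\nu\,\hat\gamma_j/\|N_j\|_2$, and let $p_j^*$ be the exact p-value computed in the same way from (3). There is a coupling under which $\max_{j\le m}|\hat p_j/p_j^*-1|\to0$ in probability.*

*(II) Under the same condition, fix a seminorm $\|\cdot\|$ on $\mathbb R^m$ and an integer $i\le\nu$. Let $\hat q$ be the $i$th smallest seminorm of a row of $N$. Then*
$$\mathbb P\big(\|\hat\gamma-\gamma\|\le(1+C\varepsilon_1)\hat q\big)\ge i/(\nu+1)-o(1).$$

*(III) Suppose instead that $p\varepsilon_1^2\to0$. Let $s^2=\varepsilon_1/\sqrt p$ and let $g$ be an independent standard normal. The law of $(\hat\gamma_J,e^{sg}N_J)$ is within $o(1)$ in total variation of the mixture of the laws (3), restricted to $J$, with covariance $e^{2sg}\Sigma$.*

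**Remarks.** Part (I) calibrates all $m$ tests jointly and arbitrarily far into the tail, with unknown gene variances. Part (II) gives simultaneous inference for genes or gene sets that adapts to $A$ without estimating it. By (III), any test or multiple testing rule for $\gamma_J$ whose error rate is at most $\alpha$ under (3) for all $\Sigma$ has error rate at most $\alpha+o(1)$ on our output. Here $\nu$ can be any fixed fraction of $n$.

### 3.3 A lower bound for all procedures

**Theorem 5.** *Assume (A4), and let $\beta=0$ be known. For every randomized map $X\mapsto N$ and every set $J$ of $p$ genes, there are $A$ and $B$ satisfying (A1) and (A2) for which*

$$d_{TV}\big(N_J/\|N_J\|_F,\ N_J^*/\|N_J^*\|_F\big)\ge2\Phi(c\Lambda)-1-o(1).$$

**Remarks.** Take $p=m$ and $\nu\asymp n$. Any method that keeps all genes and a fixed fraction of the samples then has worst-case error tending to one, already for $d=1$. Measuring more genes does not help.

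## 4 Conclusion

Unknown sparse dependence among samples can be removed without loss of efficiency for the mean. The price is paid in replicates: the independent data obtained can have only $o(1/(d\log n))$ times as many entries as the original matrix. Within (A4), this budget can be spent on genes or on replicates in any proportion.

The results need Gaussian noise and $m\ge n^2\log n$. They are asymptotic, and the algorithms have not been tuned or tested at small $n$. The exponent $1/10$ is not optimized. The lower bound uses weak edges among samples and a dense $A^{-1}$. We do not know the threshold when $A^{-1}$ is also sparse.

# Supplement

## Outline

Section A collects standard facts. Section B proves Theorem 2, Section C proves Theorem 3 and Corollary 4, and Section D proves Theorem 5. Symbols introduced within a proof are local to it, and $n$ is always large.

## A Preliminary results

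**(F1)** For a standard Gaussian vector $g$, the bound $|g^TQg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt u+\|Q\|_2u)$ holds with probability at least $1-2e^{-u}$. By a net argument, $\|ZAZ^T/\operatorname{tr}A-I\|_2\le C\sqrt{n/m}$ with high probability, and $\|Z\|_2\le2\sqrt m$ with probability at least $1-e^{-cm}$ (Vershynin, 2018).

**(F2)** A 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$ under standard Gaussian measure. Under Haar measure on $SO(n)$ with the Frobenius metric, the bound is $2e^{-cnu^2}$ (Meckes, 2019, Chapter 5).

**(F3)** A convex 1-Lipschitz function of independent variables in $[-\rho,\rho]$ has variance at most $4\rho^2$ (Boucheron et al., 2013, Theorem 3.17).

**(F4)** If $W\sim W_p(q,\Gamma)$, then $RWR^T$ is Wishart with parameters $q$ and $R\Gamma R^T$. If $\Gamma=I$, then $x^Tx/x^TW^{-1}x\sim\chi^2_{q-p+1}$ for fixed $x\neq0$ (Muirhead, 1982, Section 3.2).

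**(F5)** If $W\sim W_\nu(q,I)$ with $\nu\to\infty$ and $\nu/q\to0$, then John's (1971) statistic $(q/\nu)\|\nu W/\operatorname{tr}W-I\|_F^2-\nu$ converges in law to $\mathcal N(1,4)$ (Birke and Dette, 2005).

Put $\eta^2=nd\log n/m$ and $\varepsilon^2=b\eta^2/n$. Then $\eta^2\le n^{-9/10}$ and $\Lambda=\nu p\eta^2/n^2$. Let $\mathcal Z$ be the set of symmetric $n\times n$ matrices with at most $3b$ nonzero entries per row. By (A3), $\|P_Dv\|_2\le\sqrt{\kappa/n}\,\|v\|_1$. Hence

$$\|P_Dv\|_2^2\le\frac{\kappa|v|_0}{n}\|v\|_2^2,\qquad \|P_D\Delta\|_F^2\le\frac{Cb}{n}\|\Delta\|_F^2\quad(\Delta\in\mathcal Z).\tag{S1}$$

Every $E\in\mathcal S$ satisfies $\|E\|_2\le(b+1)\zeta\le n^{-1/5}$. In Sections B and C we take $\operatorname{tr}A=m$, so that (A2) holds with $\kappa^2$.

## B Proof of Theorem 2

**Lemma S1.** *There is a random matrix $\tilde\Theta_0$, independent of $X$, with $d_{TV}((X,\Theta_0),(X,\tilde\Theta_0))=o(1)$. With high probability, $\Theta-\tilde\Theta_0$ belongs to $\mathcal S$ and has at most $2nd$ nonzero entries.*

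**Lemma S2.** *Let $\Pi$ be a uniformly random projection of rank $rn_0$ within the range of a fixed projection $P$ of rank $n_0$. Let $\phi,\psi$ be fixed linear maps into $\{Y:Y=Y^T=PYP\}$, bounded by $C$ for both the operator and Frobenius norms. Put $\mathcal L(Y)=r^2Y+r(1-r)\operatorname{tr}(Y)P/n_0$. With high probability, for all $\Delta,\Delta'\in\mathcal Z$,*

$$\big|\big\langle\psi(\Delta'),\ \Pi\phi(\Delta)\Pi-\mathcal L(\phi(\Delta))\big\rangle\big|\le n^{-1/3}\|\Delta\|_F\|\Delta'\|_F.$$

### B.1 Proof of the theorem

Replace $\Theta_0$ by $\tilde\Theta_0$, and condition on a value for which $E^*=\Theta-\Theta_0$ has the properties in Lemma S1. Then $L$ and $L^{-1}$ are bounded. Since $r\ge c$, the map $\mathcal T$ is bounded in both norms on $\{Y=PYP\}$. On that space it is self-adjoint and inverse to $\mathcal L$.

Apply Lemma S2 with $\phi(\Delta)=PM(\Delta)P$ and $\psi(\Delta')=\mathcal T(PL\Delta'LP)$, and condition on an $F$ for which it holds. Because $(I-P)L^{-1}=(I-P)L^{-1}P_D$, (S1) gives $PM(\Delta)P=M(\Delta)+O_F(\sqrt{b/n}\,\|\Delta\|_F)$. Therefore

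$$\big|\big\langle\Delta',\ \Delta-L\,\mathcal T(\Pi M(\Delta)\Pi)L\big\rangle\big|\le o(1)\|\Delta\|_F\|\Delta'\|_F\qquad(\Delta,\Delta'\in\mathcal Z).\tag{S2}$$

As $\Pi LD=0$, we have $\mathbb ES=\Pi LBL\Pi=\Pi(I+M(E^*))^{-1}\Pi$. Each entry of $Q=L\,\mathcal T(\mathbb ES-S)L$ is a centered Gaussian quadratic form with matrix $A\otimes Q'/m$, where $\|Q'\|_F\le C$. By (F1), $\|Q\|_{\max}\le\lambda/4$ with high probability if $C_0$ is large.

Let $\Delta_t=E_t-E^*\in\mathcal Z$. The resolvent identity gives

$$Y_t-E^*=\Delta_t-L\,\mathcal T(\Pi M(\Delta_t)\Pi)L+O_F(n^{-1/5}\|\Delta_t\|_F)+Q.$$

Write $s=|E^*|_0$ and $s'=|E_{t+1}|_0$. Comparing the objective at $E_{t+1}$ and $E^*$, and using (S2),

$$\begin{aligned}\|\Delta_{t+1}\|_F^2+\lambda^2s'&\le2\langle\Delta_{t+1},Y_t-E^*\rangle+\lambda^2s\\&\le\|\Delta_{t+1}\|_F\Big(o(1)\|\Delta_t\|_F+\tfrac\lambda2\sqrt{s+s'}\Big)+\lambda^2s.\end{aligned}$$

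Two uses of $xy\le x^2/4+y^2$ yield $\|\Delta_{t+1}\|_F^2\le\frac12\|\Delta_t\|_F^2+3\lambda^2s$. Both $s$ and $\|\Delta_0\|_F^2$ are at most $2nd$. After $\lceil\log_2m\rceil$ steps the squared error is at most $2nd/m+12\lambda^2nd\le C\eta^2$. ∎

### B.2 Proof of Lemma S1

Choose $Q\in\mathbb R^{n\times n_0}$ with $Q^TD=0$ and $Q^TBQ=I$. Then

$$K:=QQ^T=\Theta-\Theta D\Omega D^T\Theta,\qquad \hat K=QW^{-1}Q^T,\qquad W=Q^TXX^TQ/m.$$

By (F1), with high probability $W^{-1}-I$ equals $I-W$ up to operator norm $Cn/m$, and $\|Q(W-I)Q^T\|_{\max}\le C\sqrt{\log n/m}$. Thus $\|\hat K-K\|_{\max}\le C\sqrt{\log n/m}$. Applying (S1) to the columns of $\Theta$ gives $\|K-\Theta\|_{\max}\le Cb/n$.

Both bounds are $o(\zeta)$. So $\operatorname{st}(\hat K)$ and $\operatorname{st}(K)$ vanish outside the support of $\Theta$, which has at most $2nd$ entries, and they differ by $O_F(\eta)$.

Define $\tilde\Theta_0$ as $\Theta_0$ was defined, with $K$ in place of $\hat K$. Given such an $X$, the two noisy matrices are Gaussian shifts at total variation distance at most $C\eta n^{3/8}=o(1)$. Finally, $n^{-3/8}\|\Xi\|_{\max}=o(\zeta)$ with high probability. In that case $\tilde\Theta_0$ vanishes outside the support of $\Theta$, and $\|\tilde\Theta_0-\Theta\|_{\max}\le2\zeta/3+o(\zeta)$. ∎

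### B.3 Proof of Lemma S2

By invariance, $\mathbb E\,\Pi Y\Pi=a_1Y+a_2\operatorname{tr}(Y)P$ for symmetric $Y=PYP$. Taking $Y=P$ gives $a_1+n_0a_2=r$. For a unit vector $x$ in the range of $P$, the beta law of $x^T\Pi x$ gives $a_1+a_2=r^2+O(1/n)$. Hence $\mathbb E\,\Pi Y\Pi=\mathcal L(Y)+O_F(\|Y\|_F/n)$.

First let $\Delta,\Delta'\in\mathcal Z$ have entries in $\{0,\pm1\}$, with $s$ and $s'$ nonzero entries. Their operator norms are at most $3b$. As a function of the rotation generating $\Pi$, the form $\operatorname{tr}(\psi(\Delta')\Pi\phi(\Delta)\Pi)$ therefore has Lipschitz constant $Cb\sqrt{s\wedge s'}$. There are at most $(2n^2)^{s+s'}$ such pairs. By (F2) and a union bound, with high probability every such form is within $Cb\sqrt{ss'\log n/n}$ of its mean.

A general $\Delta\in\mathcal Z$ equals $\int_0^\infty\Delta^{(u)}du$, where $\Delta^{(u)}_{il}=\operatorname{sign}(\Delta_{il})1\{|\Delta_{il}|>u\}$. Moreover,

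$$\int_0^\infty|\Delta^{(u)}|_0^{1/2}du\le\int_0^{\|\Delta\|_F}\min(n,\|\Delta\|_F/u)\,du=(1+\log n)\|\Delta\|_F.$$

By bilinearity the deviation is at most $Cbn^{-1/2}\log^{5/2}n\,\|\Delta\|_F\|\Delta'\|_F$. The coefficient is $o(n^{-1/3})$. ∎

## C Proof of Theorem 3 and Corollary 4

Let $f_{\mu,H}$ be the density of a Gaussian matrix with mean $\mu$ and $p$ independent columns of covariance $I+H$.

**Lemma S3.** *If $\|H\|_F,\|H'\|_F\le s\le1/4$, then*

$$\begin{aligned}\log\int\frac{f_{\mu,H}f_{\mu',H'}}{f_{0,0}}\le{}&\frac p2\langle H,H'\rangle+\langle\mu,\mu'\rangle+\frac12\langle\mu\mu^T,H'\rangle+\frac12\langle\mu'\mu'^T,H\rangle\\&+Cs^2\big(ps^2+\|\mu\|_F^2+\|\mu'\|_F^2\big).\end{aligned}$$

**Lemma S4.** *Let $U$ be Haar orthogonal of size $\nu\ge12$. For every $R$,*

$$\mathbb Ee^{\langle R,U\rangle}\le e^{2\|R\|_F^2/\nu}.$$

*For symmetric $Q_1,Q_2$ with $\operatorname{tr}Q_2=0$ and $\|Q_1\|_F\|Q_2\|_F\le\nu/16$,*

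$$\mathbb Ee^{\operatorname{tr}(Q_1UQ_2U^T)}\le e^{32\|Q_1\|_F^2\|Q_2\|_F^2/\nu^2}.$$

### C.1 Proof of Theorem 3

We may assume that $\Lambda$ is below a small constant. We may also assume $\nu\ge\nu_0$, since $\Lambda\le2/\log n$ at $\nu=\nu_0$. Then

$$p\eta^2/\nu\le d^2\log^3n\le n^{1/4},\qquad\nu\eta^2\le\Lambda/\log n,\qquad p\varepsilon^2\le d^2\log^2n.\tag{S3}$$

Replace the pilot and condition on $(\Theta_0,F)$ as in Section B.1. Apply Lemma S2 also to the projection $FF^T$, with $\phi=\psi$ equal to the map $\Delta\mapsto PM(\Delta)P-\operatorname{tr}(PM(\Delta))P/n_0$. We may thus assume

$$\min_x\|F^TM(\Delta)F-xI\|_F^2\le\big((\nu/n_0)^2+n^{-1/3}\big)\|\Delta\|_F^2\qquad(\Delta\in\mathcal Z).\tag{S4}$$

**Step 1: the output is a Gaussian mixture.** Let $P_2$ project onto the columns of $B^{1/2}L\Pi$. Then $P_1=I-P_2$ projects onto the columns of $B^{-1/2}[D,L^{-1}F]$. The error $\Delta=\hat\Theta-\Theta$ is a function of $P_2Z$, and is therefore independent of $P_1Z$.

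Let $W=Z(A^{1/2})_JA_{JJ}^{-1/2}$, an $n\times p$ standard Gaussian matrix. Let $\mathcal E$ be the event that $\Delta\in\mathcal Z$, $\|\Delta\|_F\le C\eta$ and $\|P_2W\|_2\le2\sqrt p$. It is determined by $P_2Z$ and has conditional probability $1-o(1)$. We work on $\mathcal E$. Define

$$\Gamma=V^T\hat\Theta B^{1/2}P_1B^{1/2}\hat\Theta V,\qquad t=\operatorname{tr}\Gamma/\nu,\qquad\tau^2=t\hat\omega/\omega.$$

Since $D^T\hat w=\delta$ and $V^T\hat\Theta D=0$,

$$Y:=\omega^{-1/2}\begin{pmatrix}\hat\gamma_J-\gamma_J\\N_J/\tau\end{pmatrix}A_{JJ}^{-1/2}=\bar UTW,\qquad\bar U=\begin{pmatrix}1&0\\0&U\end{pmatrix},\qquad T=\begin{pmatrix}\omega^{-1/2}\hat w^T\\t^{-1/2}V^T\hat\Theta\end{pmatrix}B^{1/2}.$$

We must compare $Y$ with a standard Gaussian matrix. Given $P_2Z$, the matrix $TW$ has density $f_{\mu,H}$, where

$$\mu=TP_2W=\begin{pmatrix}\mu_0\\\mu_1\end{pmatrix},\qquad H=TP_1T^T-I=\begin{pmatrix}h_0&h^T\\h&H_1\end{pmatrix}.$$

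Here $H_1=\Gamma/t-I$ has trace zero.

**Step 2: the sizes of $H$ and $\mu$.** Let $a=B^{-1/2}D\Omega\delta/\sqrt\omega$, a unit vector with $P_1a=a$. Let $e=(\hat w-w)/\sqrt\omega$. The identities

$$\hat w-w=(I-\hat\Theta D\hat\Omega D^T)\Delta D\Omega\delta,\qquad\hat\omega-\omega=-\delta^T\hat\Omega D^T\Delta D\Omega\delta,$$

together with (S1), give $\|e\|_2\le C\varepsilon$ and $|\hat\omega/\omega-1|\le C\varepsilon$. The first row of $T$ is $(a+B^{1/2}e)^T$. The vector $a$ is orthogonal to $B^{1/2}e$ because $D^Te=0$. It is orthogonal to the other rows of $T$ because $V^T\hat\Theta D=0$. Hence

$$|h_0|\le C\varepsilon^2,\qquad\|h\|_2\le C\varepsilon.\tag{S5}$$

Next, $P_2B^{-1/2}V=0$, $V^T\hat\Theta V=I$ and $\hat\Theta B\hat\Theta=\hat\Theta+\Delta+\Delta B\Delta$. These give

$$\Gamma=I+V^T\Delta V+V^T\Delta B^{1/2}P_1B^{1/2}\Delta V.$$

Thus $|t-1|\le C\eta/\sqrt{\nu_0}$, and $\tau$ obeys the stated bound. Wherever that bound fails, redefine $\tau=1$.

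If $\hat\Theta$ equaled $\Theta_0$, then $V$ would equal $L^{-1}F$. Since $\|\hat\Theta-\Theta_0\|_2\le n^{-1/5}$, we have $\|V-L^{-1}F\|_2\le Cn^{-1/5}$. So $\Gamma=I+F^TM(\Delta)F+O_F(n^{-1/5}\eta)$. By (S4) and (S3),

$$\|H_1\|_F\le C\sigma,\qquad\sigma^2:=\big((\nu/n)^2+n^{-1/3}\big)\eta^2,\qquad p\sigma^2/\nu=\Lambda+o(1).\tag{S6}$$

As $\varepsilon\le\sigma$, also $\|H\|_F\le C\sigma$. Finally, with $G=B^{1/2}P_2W$,

$$\mu_0=e^TG,\qquad\mu_1=t^{-1/2}V^T\Delta G,\qquad\|\mu_0\|_2^2\le Cp\varepsilon^2,\qquad\|\mu_1\|_F^2\le Cp\eta^2.\tag{S7}$$

**Step 3: the second moment.** Let $\chi^2$ be the chi-square divergence of the law of $Y$ given $\mathcal E$ from $f_{0,0}$. Use primes for an independent copy of $P_2Z$ and its functions. By rotation invariance,

$$1+\chi^2=\mathbb E\Big[\int f_{\mu,H}\,f_{\bar U\mu',\bar UH'\bar U^T}\big/f_{0,0}\ \Big|\ \mathcal E,\mathcal E'\Big].$$

Apply Lemma S3. Its remainder is at most $Cp\sigma^2\eta^2=C(p\sigma^2/\nu)(\nu\eta^2)=o(1)$. Expand the other four terms in blocks and use (S5)–(S7). There are three kinds of terms.

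- The terms free of $U$ total at most $Cp\varepsilon^4+C\varepsilon^2\|GG'^T\|_2$, and $p\varepsilon^4=o(1)$.

- The terms linear in $U$ form $\langle R,U\rangle$, where
$$R=p\,hh'^T+\mu_1\mu_1'^T+\mu_1\mu_0^Th'^T+h\mu_0'\mu_1'^T.$$
Row sparsity gives $\|\Delta GG'^T\Delta'\|_F\le3b\|\Delta\|_F\|\Delta'\|_F\|GG'^T\|_{\max}$. Hence $\|R\|_F\le Cp\varepsilon^2+Cb\eta^2\|GG'^T\|_{\max}$. By (S3), $(p\varepsilon^2)^2/\nu=o(1)$.

- The quadratic terms are
$$\tfrac p2\operatorname{tr}(H_1UH_1'U^T),\qquad\tfrac12\operatorname{tr}(\mu_1\mu_1^TUH_1'U^T),\qquad\tfrac12\operatorname{tr}(\mu_1'\mu_1'^TU^TH_1U).$$
Each has a traceless factor. The quantity $\|Q_1\|_F\|Q_2\|_F/\nu$ of Lemma S4 is at most $C\Lambda+o(1)$ for the first, and at most $Cp\eta^2\sigma/\nu=o(1)$ for the others.

By Hölder's inequality and Lemma S4, the expectation over $U$ is at most

$$\exp\Big(C\Lambda^2+o(1)+C\varepsilon^2\|GG'^T\|_2+Cb^2\eta^4\nu^{-1}\|GG'^T\|_{\max}^2\Big).\tag{S8}$$

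This bound no longer involves $\Delta$. We drop the conditioning on $\mathcal E$ at the cost of a factor $1+o(1)$. Given $G'$, the matrix $GG'^T$ is then centered Gaussian, and $x^TGG'^Ty$ has variance at most $Cp$ for unit vectors $x,y$.

For $K$ centered Gaussians of variance at most $v$, we have $\mathbb Ee^{\max g_i^2/(4v)}\le\sqrt2K$. By Jensen's inequality,

$$\mathbb Ee^{u\max g_i^2}\le(\sqrt2K)^{4uv}\qquad(0\le4uv\le1).$$

Use this with $K=n^2$ for the entrywise norm. For the operator norm use a net with $K=81^n$ and the inequality $x\le\sqrt{np}+x^2/\sqrt{np}$. By Cauchy–Schwarz, the last two terms of (S8) contribute a factor at most

$$\exp\big(C\varepsilon^2\sqrt{np}+Cb^2\eta^4p\nu^{-1}\log n\big)=1+o(1).$$

Here $\varepsilon^2\sqrt{np}\le d^2\log^2n/\sqrt n$ and $b^2\eta^4p/\nu\le b^2n^{-13/20}$. Therefore $\chi^2\le C\Lambda^2+o(1)$, and the total variation distance is at most $\mathbb P(\mathcal E^c)+\sqrt{\chi^2}\le C\Lambda+o(1)$. Averaging over $(\Theta_0,F)$ and restoring the true pilot adds $o(1)$. ∎

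### C.2 Proof of Corollary 4

For (I) and (II), take $p=m$. Theorem 3 gives a coupling with $(\hat\gamma,N)=(\gamma^*,\tau N^*)$ with high probability. The $t_\nu$ density satisfies $f(x/a)/a\le a^\nu f(x)$ for $a\ge1$. Hence every $|\log(\hat p_j/p_j^*)|$ is at most $\nu|\log\tau|\le C\nu d\log n/n\to0$. This proves (I). Part (II) follows because $\gamma^*-\gamma$ and the rows of $N^*$ are exchangeable.

In (III), $\Lambda\to0$. Given everything but $g$, the laws of $\tau e^{sg}$ and $e^{sg}$ are within $C\varepsilon_1/s\to0$. So the output is within $o(1)$ of $(\gamma_J^*,e^{sg}N_J^*)$. Given $g$, multiplying the covariance of $\gamma_J^*$ by $e^{2sg}$ changes its law by at most $Cs|g|\sqrt p$, and $s\sqrt p\to0$. ∎

### C.3 Proof of Lemma S3

Consider one column, with means $x$ and $y$. When $H=H'=0$ the integral is $e^{x^Ty}$. For positive semidefinite $H,H'$, average this over Gaussian means with covariances $H$ and $H'$. The logarithm of the result is

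$$-\tfrac12\log\det(I-HH')+x^Ty+\tfrac12x^TH'x+\tfrac12(y+H'x)^T(I-HH')^{-1}H(y+H'x).$$

By analyticity the formula holds for all symmetric $H,H'$ of norm at most $1/4$. The first term is $\frac12\langle H,H'\rangle+O(s^4)$. The last is $\frac12y^THy+O(s^2(\|x\|_2^2+\|y\|_2^2))$. Sum over the columns. ∎

### C.4 Proof of Lemma S4

We compare with a Gaussian matrix through Jensen's inequality, as in Tropp (2012). Write a $\nu\times\nu$ standard Gaussian matrix as $G=US$, with $S=(G^TG)^{1/2}$ independent of $U$. Since $\mathbb E\operatorname{tr}S^2=\nu^2$ and $\mathbb E\operatorname{tr}S^4\le3\nu^3$, Hölder's inequality gives $(\mathbb E\operatorname{tr}S)^2\ge\nu^3/3$. Thus $\mathbb E[G\mid U]=a_1U$ with $a_1^2\ge\nu/3$. The first claim follows from $\mathbb Ee^{\langle R,U\rangle}\le\mathbb Ee^{\langle R,G\rangle/a_1}$.

By invariance, $\mathbb E\,SQS=a_2Q$ for all traceless symmetric $Q$. Taking $Q=e_1e_2^T+e_2e_1^T$,

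$$a_2\ge\mathbb ES_{11}S_{22}\ge\nu^{-2}\big(\mathbb E(\operatorname{tr}S)^2-\mathbb E\operatorname{tr}S^2\big)\ge\nu/4.$$

Let $x_{il}$ be the products of the eigenvalues of $Q_1$ and $Q_2$, divided by $a_2$. They sum to zero and satisfy $|x_{il}|\le1/4$. By Jensen's inequality,

$$\mathbb Ee^{\operatorname{tr}(Q_1UQ_2U^T)}\le\mathbb Ee^{\operatorname{tr}(Q_1GQ_2G^T)/a_2}=\prod_{i,l}(1-2x_{il})^{-1/2}\le e^{2\sum x_{il}^2}.\qquad∎$$

## D Proof of Theorem 5

By passing to subsequences, we may assume that $\Lambda$ is bounded away from zero. Then $\nu\ge n^{0.89}$. Fix an integer $\ell\ge2$ with $(1\pm\ell^{-1/2})^2\in(1/\kappa,\kappa)$, and put $q=\ell p$. For a positive definite $\nu\times\nu$ matrix $\Gamma$, define

$$s(\Gamma)=(q/\nu)\,\|\nu\Gamma/\operatorname{tr}\Gamma-I\|_F^2.$$

**Lemma S5.** *Let $W\sim W_\nu(q',\Gamma)$, where $q\le q'\le q+n$ and $\Gamma$ has condition number at most $C$. Uniformly in $\Gamma$,*

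$$s(W)-\nu=\xi+s(\Gamma)+o_P(1+s(\Gamma)),\qquad\xi\Rightarrow\mathcal N(1,4).$$

**Lemma S6.** *Let $\rho=\sqrt{\log n/m}/100$. There is a prior on symmetric matrices $E$, with zero diagonal and entries in $\{0,\pm\rho\}$, that has the following properties when $\Theta=I+E$ and $A$ is independent of $E$.*

*(i) $\Theta$ satisfies (A1) and (A2) with high probability.*

*(ii) For every $c_1>0$ there is $c_2>0$ such that, for any randomized functions $R\in\mathbb R^{\nu\times n}$ and $\Psi_0,\Psi_1\in\mathbb R^{\nu\times\nu}$ of $(X,A)$, the event*

$$\|R\|_2\le1,\qquad\|R\|_F^2\ge c_1\nu,\qquad\min_t\|\Psi_0-RER^T-t\Psi_1\|_F^2\le c_2\rho^2\nu^2d/n$$

*has probability $o(1)$.*

### D.1 Proof of the theorem

Draw $E$ as in Lemma S6. Independently draw $A_{JJ}^{-1}\sim W_p(q,I/q)$, and let $A$ agree with the identity outside this block. Then (A1) and (A2) hold with high probability. Write $N$ for $N_J$. It suffices to find a test of $(A,N)$, invariant to the scale of $N$, whose acceptance probabilities for the oracle and the procedure differ by $2\Phi(c\Lambda)-1-o(1)$.

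**The test.** Put $\alpha=1/(\ell-1)$ and

$$\bar S=\frac{\nu NN^T}{\|N\|_F^2},\qquad\tilde N=(NN^T)^{-1/2}N,\qquad\Psi_1=(I+\alpha\bar S)^{-1},\qquad W=\tilde NA_{JJ}^{-1}\tilde N^T.$$

For a threshold $x$ chosen below, accept when $N\ne0$ and all of the following hold:

(a) $\|\bar S-I\|_2\le1/2$;

(b) $\operatorname{tr}W/\nu\le1-1/(2\ell)$;

(c) $s(\Psi_1^{-1/2}W\Psi_1^{-1/2})-\nu\le1+x$.

**The oracle.** By scale invariance, take the rows of $N$ to be $\mathcal N(0,A_{JJ})$. By conjugacy, $A_{JJ}^{-1}$ given $N$ is $W_p(q+\nu,(qI+N^TN)^{-1})$. By (F4),

$$W\mid N\sim W_\nu\big(q+\nu,\ (I+\alpha'\bar S)^{-1}/q\big),\qquad\alpha'=\|N\|_F^2/(\nu q).$$

Also by (F4), each squared row norm of $N$ is distributed as $q\chi_p^2/\chi^2_{q-p+1}$. So $\alpha'=\alpha+O_P(p^{-1/2})$. A second moment calculation given $A$ shows that $\|\bar S-I\|_F^2=O_P(\nu^2/p)=o_P(1)$. Hence $\operatorname{tr}W/\nu\to1-1/\ell$ in probability, and (a) and (b) hold with high probability.

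The function $y\mapsto(1+\alpha y)/(1+\alpha'y)$ is $|\alpha-\alpha'|$-Lipschitz for $y\ge0$. Therefore $s((I+\alpha\bar S)(I+\alpha'\bar S)^{-1})=O_P(\nu/p)$. By Lemma S5, the test accepts with probability $\Phi(x/2)+o(1)$.

**The procedure.** Now $N$ is conditionally independent of $(A,\Theta)$ given $X$. Given $(X,\Theta,N)$, the matrix $A_{JJ}^{-1}$ is therefore $W_p(q+n,(qI+X_J^T\Theta X_J)^{-1})$. On the event (a), it follows that $W$ is conditionally $W_\nu(q+n,\Psi/q)$, where

$$\Psi=\tilde N(I+X_J^T\Theta X_J/q)^{-1}\tilde N^T=I-Q(qB+X_JX_J^T)^{-1}Q^T,\qquad Q=\tilde NX_J^T.$$

With high probability $\|X_J\|_2^2\le Cq$, and then $cI\preceq\Psi\preceq I$. Define

$$R=\sqrt q\,Q(qI+X_JX_J^T)^{-1},\qquad\Psi_0=I-Q(qI+X_JX_J^T)^{-1}Q^T.$$

These are functions of $(X,N)$. Since $\tilde N$ has orthonormal rows, $\|R\|_2\le1/2$.

We have $\operatorname{tr}W/\nu=\operatorname{tr}\Psi/\nu+o_P(1)$. Outside an event of probability $o(1)$, condition (b) thus implies $\operatorname{tr}(I-\Psi)\ge\nu/(3\ell)$. This gives $\|Q\|_F^2\ge cq\nu$, and hence $\|R\|_F^2\ge c_1\nu$.

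The resolvent identity, with $B=I-E+O_F(\|E\|_2\|E\|_F)$, gives

$$\Psi=\Psi_0-RER^T+O_F(\|E\|_2\|E\|_F).$$

Under (A1) the remainder is $O_F(b\rho^2\sqrt{nd})$. Its norm is $o(\rho\nu\sqrt{d/n})$ because $\rho\le1/n$ and $b=o(\nu)$. By Lemma S6, outside an event of probability $o(1)$, (a) and (b) imply

$$s(\Psi_1^{-1/2}\Psi\Psi_1^{-1/2})\ge\frac{cq}{\nu}\min_t\|\Psi-t\Psi_1\|_F^2\ge\frac{cq\rho^2\nu d}{n}\ge c_3\Lambda.$$

Take $x=c_3\Lambda/2$. By Lemma S5, applied conditionally on $(X,\Theta,N)$, the test accepts with probability at most $\Phi(-x/2)+o(1)$. The two acceptance probabilities differ by at least $2\Phi(c_3\Lambda/4)-1-o(1)$. ∎

### D.2 Proof of Lemma S5

Rescale so that $\Gamma=I+H$ with $\operatorname{tr}H=0$, and write $s=s(\Gamma)=(q/\nu)\|H\|_F^2$. Write

$$W/q'=\Gamma^{1/2}(I+G)\Gamma^{1/2}=I+H+G+R,$$

where $q'(I+G)\sim W_\nu(q',I)$. Then $\|G\|_2=O_P(\sqrt{\nu/q})$, $\|G\|_F=O_P(\nu/\sqrt q)$ and $\|R\|_F\le C\|H\|_F\|G\|_2$. Also $t=\operatorname{tr}W/(q'\nu)=1+O_P((q\nu)^{-1/2})$, and

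$$s(W)=\frac{q}{\nu t^2}\Big(\|H+G+R\|_F^2-\nu(t-1)^2\Big).$$

After multiplication by $q/\nu$, the term $\langle H,G\rangle$ is $O_P(\sqrt{s/\nu})$, and $\langle G,R\rangle$ is $O_P(\sqrt{s\nu^2/q})$. The terms $\langle H,R\rangle$ and $\|R\|_F^2$ become $o_P(s)$. Since $\nu^2/q\to0$, the expansion holds with $\xi=(q/\nu)\|G\|_F^2-\nu$. The case $H=0$ and (F5) identify the limit of $\xi$, because replacing $q'$ by $q$ in John's statistic changes it by $O_P(\nu n/q)=o_P(1)$. ∎

### D.3 Proof of Lemma S6

**The prior.** Let $\mathbb Q_0$ make the entries $E_{il}$, $i<l$, independent, with probability $\pi/2$ on each of $\pm\rho$, where $\pi=d/(2n)$. Chernoff bounds show that (i) holds under $\mathbb Q_0$.

Let $\mathcal G$ be the set of $E$ whose graph has maximum degree at most $2n^{0.15}$ and at most $\sqrt n$ triangles. By the Chernoff and Markov inequalities, every product law with edge probabilities at most $n^{-0.85}$ gives $\mathcal G$ probability $1-o(1)$. On $\mathcal G$, the function

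$$\psi(E)=\tfrac m2\big(\log\det(I+E)+\tfrac12\operatorname{tr}E^2\big)$$

satisfies $|\psi(E)|\le Cm(\rho^3\sqrt n+\rho^4n^{1.45})=o(1)$. We take the prior proportional to $e^{-\psi}1_{\mathcal G}\mathbb Q_0$. It is within $o(1)$ of $\mathbb Q_0$, which proves (i).

**The posterior.** Let $Y=XA^{-1}X^T/\sqrt m$ and $\theta=\rho\sqrt m$. Given $A$, the likelihood is proportional to

$$e^{\psi(E)}\prod_{i<l}\exp\big(-\sqrt m\,E_{il}Y_{il}-mE_{il}^2/2\big).$$

The posterior given $(X,A)$ is therefore a product law $\tilde{\mathbb Q}$ conditioned on $\mathcal G$. Under $\tilde{\mathbb Q}$, the odds of the edge $il$ are

$$\frac{\pi}{1-\pi}\,u(Y_{il}),\qquad u(y)=e^{-\theta^2/2}\cosh(\theta y).$$

On $\mathcal G$ the off-diagonal entries of $B$ are at most $2\rho$ in absolute value. By Bernstein's inequality, $\max_{i\ne l}|Y_{il}|\le5\sqrt{\log n}$ with high probability. On this event all odds are at most $n^{-0.85}$. Consequently

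$$\tilde{\mathbb Q}(\mathcal G)=1-o(1),\qquad\operatorname{Var}_{\tilde{\mathbb Q}}(E_{il})\ge\rho^2\pi\,u(Y_{il})/2.\tag{S9}$$

**The uncertainty is evenly spread.** We next show that no data-dependent $R$ can avoid the uncertain edges. Let $\mathcal M(Y)$ have zero diagonal and off-diagonal entries $u(|Y_{il}|\wedge5\sqrt{\log n})$. Each entry is bounded by $n^{0.05}$ and is an $n^{0.06}$-Lipschitz function of $Y_{il}$. Let $Y^0=ZZ^T/\sqrt m$, so that $Y=B^{1/2}Y^0B^{1/2}$. With high probability,

$$\|\mathcal M(Y)-\mathcal M(Y^0)\|_F\le Cn^{0.06}\sqrt m\,\|E\|_F\le n^{0.62}.$$

For a unit vector $y$, the map $Z\mapsto y^T\mathcal M(Y^0)y$ is $Cn^{0.06}$-Lipschitz on the convex set $\{\|Z\|_2\le2\sqrt m\}$. Composing it with the projection onto that set changes its mean by $o(1)$. By (F2) and a net, $\|\mathcal M(Y^0)-\mathbb E\mathcal M(Y^0)\|_2\le Cn^{0.56}$ with high probability.

Given row $i$ of $Z$, the entry $Y^0_{il}$ is $\mathcal N(0,v)$ with $v=1+O_P(m^{-1/2})$. The conditional mean of $\mathcal M(Y^0)_{il}$ is at least

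$$e^{\theta^2(v-1)/2}\,\mathbb P\big(|\mathcal N(\theta v,v)|\le5\sqrt{\log n}\big),$$

which tends to one in probability. So the off-diagonal entries of $\mathbb E\mathcal M(Y^0)$ have a common value of at least $1/2$. Hence, with high probability, simultaneously for all $a\in[0,1]^n$ with $\sum_i a_i\ge c_1\nu$,

$$\sum_{i\ne l}a_ia_l\,u(Y_{il})\ge\tfrac12\Big(\sum_ia_i\Big)^2-2n^{0.62}\sum_ia_i\ge c_1^2\nu^2/4.\tag{S10}$$

**Completing the proof.** Fix $(X,A)$ satisfying (S9) and (S10). Fix also $R,\Psi_0,\Psi_1$ with $\|R\|_2\le1$ and $\|R\|_F^2\ge c_1\nu$; this does not change the posterior. Let $\mathcal P$ be the orthogonal projection, in the space of matrices, onto the complement of $\Psi_1$. Put

$$f(E)=\|\mathcal P(\Psi_0-RER^T)\|_F=\min_t\|\Psi_0-RER^T-t\Psi_1\|_F.$$

The linear map $(E_{il})_{i<l}\mapsto RER^T$ has norm at most $\sqrt2$. It sends the coordinate vector $il$ to $H_{il}=R_iR_l^T+R_lR_i^T$. With $a_i=\|R_i\|_2^2$, we have $\|H_{il}\|_F^2\ge2a_ia_l$. Since $\mathcal P$ removes one dimension, it lowers $\sum_{i<l}\|H_{il}\|_F^2$ by at most $2$. By independence, (S9) and (S10),

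$$\mathbb E_{\tilde{\mathbb Q}}f^2\ge\sum_{i<l}\operatorname{Var}_{\tilde{\mathbb Q}}(E_{il})\,\|\mathcal PH_{il}\|_F^2\ge c_1^2\rho^2\pi\nu^2/8-2\rho^2.$$

The function $f$ is convex and $\sqrt2$-Lipschitz, so $\operatorname{Var}_{\tilde{\mathbb Q}}f\le8\rho^2$ by (F3). Because $\pi\nu^2\to\infty$, Chebyshev's inequality gives $f^2\ge c_1^2\rho^2\pi\nu^2/16$ with $\tilde{\mathbb Q}$-probability $1-o(1)$. By (S9) the same holds under the posterior. This proves (ii). ∎
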